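# Sharp singular value bounds for appending columns in weakly coherent matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chrétien and Ho bounded the decrease of the smallest singular value of a submatrix when one column is appended. Iterating their bound in dimension $n$ can give nothing after $O(\sqrt n)$ columns. We prove a perturbation bound for appending a number of columns proportional to $n$. It controls both extreme singular values and is asymptotically exact for weakly coherent tight frames. Random columns satisfy it when the coherence is $o(1/\log p)$, where $p$ is the number of available columns. In particular, the extreme eigenvalues of random subsets of equiangular tight frames converge to the edges of Wachter's law. We also give a deterministic greedy algorithm that reaches both bounds under a coherence condition independent of the dimensions.

## 1 Introduction

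*Throughout, $X$ is a real or complex $n\times p$ matrix whose columns $X_j$ have unit length.* We write $G=X^*X$ and $G_T=X_T^*X_T$, and we fix $L>1$ with $\|X\|^2\le L$.

### 1.1 Background on singular value perturbation

Let $T_0$ be a set of columns, let $\lambda=\lambda_{\min}(G_{T_0})$ and let $j\notin T_0$. The main theorem of Chrétien and Ho [5] is the inequality

$$\lambda_{\min}(G_{T_0\cup\{j\}})\ge\lambda-\min\left(\|X_{T_0}^*X_j\|,\ \frac{\|X_{T_0}^*X_j\|^2}{1-\lambda}\right).\tag{1}$$

It also follows from a block perturbation bound of Li and Li [10], which is optimal for one arbitrary column. In [5], several columns are handled by adding up the losses. This charges each new column as if its correlations were aligned with the current bottom eigenvector. We remove that loss.

### 1.2 Previous approaches to column selection

When a proportion $\theta$ of the columns is selected, the benchmark is

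$$\lambda_\pm=\left(\sqrt{1-\theta}\pm\sqrt{\theta(L-1)}\right)^2.\tag{2}$$

These are the edges of Wachter's law [20].

The restricted invertibility theorem of Bourgain and Tzafriri [3] was sharpened by Spielman and Srivastava [17]. Interlacing polynomials reach either edge in (2) without any coherence assumption [12, 14], but they treat one edge at a time. Fixed blocks are considered in [21], for selections of full row rank.

Known two-sided bounds lose in the constants. For $0<\gamma<1$, Youssef [22] selects $\gamma^2p/\|X\|^2$ columns with singular values between $\frac{1-\gamma}{1+\gamma}$ and $\frac{1+\gamma}{1-\gamma}$. Multi-paving [15] and the recent algorithmic solution of the Kadison–Singer problem [6] also give two-sided bounds up to constant factors.

### 1.3 Coherence

The coherence of $X$ is $\mu=\max_{i\ne j}|\langle X_i,X_j\rangle|$. Random submatrices are well conditioned when $\mu$ is small [18, 4]. A recent bound of this type is due to Schnass [16]. If $T$ contains each index independently with probability $\theta$, and $r\ge6\theta L$, then

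$$\mathbb P(\|G_T-I\|>r)\le54p\exp\left(-\min\left(\frac r{6\mu},\frac{r^2}{36\theta L}\right)\right).$$

This requires $\theta L=O(1/\log p)$. Random paving [19] reaches proportional sizes under a slightly stronger coherence condition, with constants far from (2).

Haikin, Zamir and Gavish [7] observed that random subsets of many deterministic tight frames follow Wachter's law. Convergence of the empirical spectral distribution was proved in [11, 8]. It does not exclude outlying eigenvalues. Kunisky lists the limits of the largest and of the smallest non-zero eigenvalue as open [8, Section 1.4, Problems 2 and 5].

### 1.4 Contribution of the paper

Suppose that a proportion $\theta$ of the remaining columns is appended to $T_0$. Under the incoherence conditions stated below, and when $\lambda$ is below an explicit threshold, we obtain

$$\lambda_{\min}(G_{T_0\cup T_1})\ge\lambda-\frac{\theta\lambda(L-\lambda)}{1-\lambda}-o(1),$$

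where $T_1$ is the set of new columns. Above the threshold, the bound is $\lambda_--o(1)$. The corresponding bound on $\lambda_{\max}$ holds for the same set.

For a tight frame and $s$ new columns, $\theta L$ is about $s/n$. This is the typical squared correlation of the last column with its predecessors. Thus all $s$ columns together cost about what (1) charges for one.

For random columns, the result removes the logarithm from the admissible size in [18, 4, 16] and gives the exact constants. It answers Kunisky's two questions for all unit-norm tight frames with $\mu\log p\to0$. For deterministic selection, it is to our knowledge the first result that reaches both edges in (2) simultaneously for general matrices of small coherence.

## 2 Main results

Lemma 1 treats a few arbitrary columns and contains (1). Theorem 1, our main result, turns a bound for $k$ columns into a bound for a large random set, with failure probability exponentially small in $k$. Corollary 1 states the outcome in terms of the coherence. Corollary 2 shows that it is exact for tight frames.

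Fix $T_0$, possibly empty. Let $U_0$ be its complement and assume $p_0=|U_0|\ge1$. Put

$$\chi=\max_{j\in U_0}\|X_{T_0}^*X_j\|\le\mu\sqrt{|T_0|}.$$

For $0<\theta<1$, define

$$\tau=\frac\theta{1-\theta},\qquad t_*=\sqrt{\tau(L-1)},\qquad\Lambda(\lambda,c)=\lambda+\theta\,\frac{\lambda(L-\lambda)}{\lambda-c},$$

and write $\Lambda(\lambda)=\Lambda(\lambda,1)$. Direct calculation gives

$$\Lambda(L-\lambda,L-c)=L-\Lambda(\lambda,c),\tag{3}$$

$$\Lambda(1+t)=1+\theta(L-2)+(1-\theta)t+\frac{\theta(L-1)}t.\tag{4}$$

In particular, $\Lambda(1\pm t_*)=\lambda_\pm$.

### 2.1 Appending a few vectors

**Lemma 1.** *Suppose that the spectrum of $G_{T_0}$ lies in $[a,b]$. Let $k\ge1$, $\rho>0$ and $\rho'\ge(k-1)\mu+k\chi^2/\rho$. For every $S\subset U_0$ with $|S|\le k$,*

$$(a-\rho)I_{T_0}\oplus(1-\rho')I_S\preceq G_{T_0\cup S}\preceq(b+\rho)I_{T_0}\oplus(1+\rho')I_S.$$

*Proof.* Gershgorin's theorem gives $\|G_S-I\|\le(k-1)\mu$. Since $\|X_{T_0}^*X_S\|^2\le k\chi^2$, the cross term satisfies

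$$2|h^*X_{T_0}^*X_Sx|\le\rho\|h\|^2+\frac{k\chi^2}\rho\|x\|^2.\qquad\square$$

To recover (1), keep only the columns $T_0\cup\{j\}$, take $k=1$ and $a=\lambda$, and solve $\rho(1-\lambda+\rho)=\chi^2$.

### 2.2 Appending a random set of vectors

Let $\delta_j$, $j\in U_0$, be independent Bernoulli variables of mean $\theta$. Put

$$T_1=\{j:\delta_j=1\},\qquad T=T_0\cup T_1,\qquad N=\mathbb E|T|.$$

**Theorem 1.** *Let $k\ge2$, $0\le\alpha<\alpha'$ and $\beta'<\beta\le L$. Assume that*

$$\alpha I_{T_0}\oplus\alpha'I_S\preceq G_{T_0\cup S}\preceq\beta I_{T_0}\oplus\beta'I_S\tag{5}$$

*for every $S\subset U_0$ with $|S|\le k$. Let $\ell<u$ satisfy $\ell\le\Lambda(\alpha,\alpha')$ and $u\ge\Lambda(\beta,\beta')$. Then, for $0<\eta\le1$,*

$$\ell-\eta(u-\ell)\le\lambda_{\min}(G_T)\le\lambda_{\max}(G_T)\le u+\eta(u-\ell)$$

*with probability at least $1-4Ne^{-3(k-1)\sqrt\eta}$.*

*If $\ell\le0$, the assumptions involving $\alpha,\alpha'$ may be omitted. If $u\ge L$, those involving $\beta,\beta'$ may be omitted.*

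We regard a random matrix as an operator on vector-valued polynomials of low degree. Bandeira, Kunisky, Nizić-Nikolac, Pesenti and Wang [2] develop this viewpoint for matrix concentration. The step specific to our problem is the choice of the vector $y$ below.

*Proof. Step 1: vectors of low degree.* Let $f$ be a random vector of $\mathbb C^p$ that is always supported on $T$. Suppose that its entries are polynomials of degree at most $k$ in the $\delta_j$. We claim that

$$\ell\,\mathbb E\|f\|^2\le\mathbb Ef^*Gf\le u\,\mathbb E\|f\|^2.\tag{6}$$

The lower bound is trivial if $\ell\le0$, and the upper bound is trivial if $u\ge L$.

Normalise $\mathbb E\|f\|^2=1$ and take the polynomials multilinear. For $j\in U_0$, the entry $f_j$ vanishes when $\delta_j=0$. Hence $f_j=\delta_jg_j$, where $g_j$ has degree at most $k-1$ and does not involve $\delta_j$. Define

$$y_j=f_j\quad(j\in T_0),\qquad y_j=\frac{\delta_j-\theta}{1-\theta}\,g_j\quad(j\in U_0).$$

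The vectors $y$ and $f$ agree on $T$, so $\mathbb Ey^*f=1$. For $j\in U_0$, independence gives $\mathbb E|y_j|^2=\mathbb E|f_j|^2/(1-\theta)$.

Put $\xi_j=(\delta_j-\theta)/\sqrt{\theta(1-\theta)}$. The products $\xi_S=\prod_{j\in S}\xi_j$ are orthonormal, and we can expand

$$y=\sum_{|S|\le k}\xi_S\,\hat y(S).$$

For $j\in U_0$, every term of $y_j$ contains $\xi_j$. Therefore **the deterministic vector $\hat y(S)$ is supported on $T_0\cup S$**, and (5) applies to it.

Let $z=\alpha+(\alpha'-\alpha)/\theta$, so that $z-\alpha'=(1-\theta)(z-\alpha)$. Parseval's identity and (5) give

$$\begin{aligned}
\mathbb E\,y^*(zI-G)y&=\sum_S\hat y(S)^*(zI-G)\hat y(S)\\
&\le(z-\alpha)\sum_{j\in T_0}\mathbb E|y_j|^2+(z-\alpha')\sum_{j\in U_0}\mathbb E|y_j|^2\\
&=z-\alpha.
\end{aligned}$$

Lemma A.1 now yields $\mathbb Ef^*Gf\ge\Lambda(\alpha,\alpha')\ge\ell$. This argument used only (5) and $0\preceq G\preceq LI$. Applying it to $LI-G$ and using (3) proves the upper bound in (6).

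*Step 2: counting outliers.* Let $D$ be the coordinate projection onto $T$ and let $m=k-1$. If $\pi$ is a real polynomial of degree at most $m$, then (6) applies to $f=\pi(DGD)De_i$. Sum over $i$ and set

$$Z=\frac{2G_T-(\ell+u)I}{u-\ell}.$$

After an affine change of variable in $\pi$, we obtain

$$\mathbb E\operatorname{tr}\left[(I\pm Z)\pi(Z)^2\right]\ge0\qquad(\deg\pi\le m).$$

Let $C_m$ be the Chebyshev polynomial of the first kind and let $P=C_m'/m$. The identity $1-C_m^2=(1-x^2)P^2$ can be written

$$1-C_m^2=\tfrac12(1-x)\big((1+x)P\big)^2+\tfrac12(1+x)\big((1-x)P\big)^2.$$

It follows that $\mathbb E\operatorname{tr}C_m(Z)^2\le N$. On the other hand, for $|x|\ge1+2\eta$,

$$C_m(x)^2\ge\cosh^2\left(2m\operatorname{arsinh}\sqrt\eta\right)\ge\tfrac14e^{3m\sqrt\eta},$$

because $\operatorname{arsinh}s\ge3s/4$ on $[0,1]$. Markov's inequality completes the proof. $\square$

### 2.3 The bound in terms of the coherence

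Consider the range

$$\theta\le\min(1/L,\ 1-1/L).\tag{7}$$

Outside this range, a submatrix of a tight frame with $\theta p$ columns has $0$ or $L=p/n$ as a Gram eigenvalue, by a dimension count. Condition (7) implies

$$\tau\max(1,L-1)\le t_*\le\min(1,L-1).\tag{8}$$

From now on, set

$$a=\min\big(\lambda_{\min}(G_{T_0}),\,1-t_*\big),\qquad b=\max\big(\lambda_{\max}(G_{T_0}),\,1+t_*\big).$$

If $T_0$ is empty, set $a=1-t_*$ and $b=1+t_*$. Under (7), we have $0\le a<1<b\le L$.

**Corollary 1.** *Assume (7). Let $0<\eta\le1$ and $\Gamma\ge1$ satisfy $\mu\Gamma\le\eta^{3/2}$ and $\chi^2\Gamma\le\eta^{5/2}$. With probability at least $1-4Ne^{-\Gamma}$,*

$$a-\frac{\theta a(L-a)}{1-a}-14b\eta\le\lambda_{\min}(G_T)\le\lambda_{\max}(G_T)\le b+\frac{\theta b(L-b)}{b-1}+14b\eta.$$

*In particular, if $T_0$ is empty, the spectrum lies in $[\lambda_--28\eta,\ \lambda_++28\eta]$.*

*Proof.* Take $k=1+\lceil\Gamma/(3\sqrt\eta)\rceil$. Then $k-1\le\Gamma/\sqrt\eta$ and $k\le2\Gamma/\sqrt\eta$, so Lemma 1 holds with $\rho=\rho'=2\eta$. By Lemma A.2, Theorem 1 applies with

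$$\ell=\Lambda(a)-4\eta,\qquad u=\Lambda(b)+4\eta.$$

The same lemma gives $u-\ell\le2b+8$. The total error is at most $(2b+12)\eta\le14b\eta$. $\square$

The next result shows that the main terms cannot be improved for any tight frame in this class. Its proof is in Appendix C.

**Corollary 2.** *Consider a sequence of matrices with $XX^*=(p/n)I$, $p\to\infty$, $p/n\to L>1$ and $\mu\log p\to0$. Fix $\theta$. The following limits hold in probability.*

1. *Let $T_0$ be empty. If $\theta<1-1/L$, then $\lambda_{\max}(G_T)\to\lambda_+$. If $\theta\ne1/L$, the smallest non-zero eigenvalue of $G_T$ tends to $\lambda_-$.*
2. *If (7) is strict and $\chi^2\log p\to0$, then $\lambda_{\min}(G_T)-\Lambda(a)\to0$ and $\lambda_{\max}(G_T)-\Lambda(b)\to0$.*

Equiangular tight frames have $\mu\le n^{-1/2}$, so they are covered. The transition at $1\pm t_*$ is an analogue of the one in the spiked covariance model [1].

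## 3 A greedy algorithm for column selection

Random selection needs the logarithm in the coherence condition (Section 4.2). An adaptive algorithm can avoid it by discarding columns that become troublesome.

Our algorithm maintains two Schur complements, one for each end of the spectrum. It updates them both when a column is accepted and when a column is rejected, so that a random decision would give an update of mean zero. The decision is then made by the classical method of conditional expectations. Martingale analyses of elimination appear, for a different purpose, in [9].

Assume (7) and fix $0<\varepsilon\le1/4$. Put

$$\nu=(\varepsilon/2)^{30},\qquad\omega=(1-\varepsilon)\sqrt\tau,\qquad\vartheta=\frac{\omega^2}{1+\omega^2}.$$

Let $(K,t)$ be $(G-I,\,b-1)$ for the sign $+$, and $(I-G,\,1-a)$ for the sign $-$. With $B=K_{T_0,U_0}$, the two initial matrices are

$$M^\pm=\frac\omega t\,(K_{U_0}+E),\qquad E=B^*\big((1+\varepsilon)tI-K_{T_0}\big)^{-1}B.\tag{9}$$

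The inverse exists because $K_{T_0}\preceq tI$. If $T_0$ is empty, then $E=0$.

Let $M$ be a Hermitian matrix indexed by a set $U$ of size $m$. Write $A$ for its off-diagonal part, and put

$$d_i=M_{ii},\qquad r_i=\sum_k|A_{ik}|^2,\qquad q_i=\sum_k|A_{ik}|^4.$$

Call $i$ *regular* for $M$ if $|d_i|\le\varepsilon\omega$, $r_i\le1$ and $q_i\le\omega^2$. With $Q=\sum_iq_i$ and $W=\operatorname{tr}A^4$, define

$$R=\sum_i\left[(r_i-1+\varepsilon)_+^2+\frac{d_i^2}{\omega^2}\right],\qquad V=\frac Q{\nu\omega^2}+\nu\omega^2W+\nu p_0,$$

$$\Psi(M)=\frac{R+\kappa_mV}{\varepsilon^2},\qquad\kappa_m=\left(\frac{m+1}{\varepsilon p_0}\right)^{24}.$$

The penalty $\Psi$ pays for the columns that will be discarded. The score of the current state is

$$\Phi=|T_1|/\vartheta+|U|-\Psi(M^+)-\Psi(M^-).$$

A *move* is a pair $(j,\xi)\in U\times\{1/\omega,-\omega\}$. It replaces each of the two matrices $M$ by

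$$M'=M_{U\setminus\{j\}}+\xi yy^*,\qquad y=(M_{ij})_{i\ne j}.$$

It removes $j$ from $U$, and it adds $j$ to $T_1$ if $\xi=1/\omega$.

> **Algorithm 1: two-sided greedy selection**
>
> 1. Set $U=U_0$ and $T_1=\emptyset$, and form $M^\pm$ by (9).
> 2. While $|U|\ge\varepsilon p_0$:
>    - If some index is not regular for one of the matrices, delete it from $U$ and from both matrices.
>    - Otherwise, perform a move that maximises the resulting score $\Phi$.
> 3. Return $T_1$.

Given $G$, $a$ and $b$, a direct implementation uses $O(p^5)$ arithmetic operations. No inverse or eigenvalue is computed inside the loop.

**Theorem 2.** *Assume (7) and $\max(\mu,\chi)\le(\varepsilon/2)^{30}t_*$. Algorithm 1 returns $T_1\subset U_0$ with $|T_1|\ge(1-4\varepsilon)\theta p_0$ and*

$$\Lambda(a)-2\varepsilon(1-a)\le\lambda_{\min}(G_{T_0\cup T_1})\le\lambda_{\max}(G_{T_0\cup T_1})\le\Lambda(b)+2\varepsilon(b-1).$$

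*In particular, if $T_0$ is empty, the spectrum lies in $[\lambda_--2\varepsilon t_*,\ \lambda_++2\varepsilon t_*]$.*

The proof is in Appendix B.

To compare with [22], take $T_0$ empty, $L\ge2$ and $\theta=\gamma^2/L$, with $0<\gamma<1$ fixed. Then $\gamma/\sqrt2\le t_*\le\gamma$ and $\sqrt{\lambda_+}\le1+\gamma$. Since $\sqrt{\lambda_-\lambda_+}=1-\gamma^2$, we also have $\sqrt{\lambda_-}\ge1-\gamma$. As $\mu\to0$, the algorithm therefore finds $(1-o(1))\gamma^2p/L$ columns with singular values in

$$[1-\gamma-o(1),\ 1+\gamma+o(1)],$$

uniformly in $n$, $p$ and $L$. The limiting bound on the condition number is the square root of the one in [22], which however needs no coherence assumption.

## 4 Examples and comparisons

### 4.1 Spikes and sines

Let $n=r^2$ with $r$ even, and let $X=[I\ F]$, where $F$ is the unitary Fourier matrix. Then $L=2$ and $\mu=1/r$. Let $T_0$ contain $r/2$ columns from each basis, all indexed by multiples of $r$. The cross inner products within $T_0$ all equal $1/r$. Hence the extreme eigenvalues of $G_{T_0}$ are $1/2$ and $3/2$, and $\chi^2=1/(2r)$.

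Write $1-d$ for the lower bound obtained by iterating (1). Each step increases $d^2$ by at least $1/(2r)$, whichever column is chosen. The bound is thus void after at most $2\sqrt n$ steps.

Now take $\theta=1/10$, so that about $n/5$ columns are appended and $t_*=1/3$. By Corollary 2, the extreme eigenvalues converge to $\Lambda(1/2)=0.35$ and $\Lambda(3/2)=1.65$.

No positive lower bound holds for every set of this size. Appending the remaining $r$ columns indexed by multiples of $r$ already makes the Gram matrix singular.

### 4.2 The coherence threshold for random selection

Take $\theta=1/4$ and $L=2$, so that $\lambda_->0$. Let $X$ be the direct sum of $m4^{m+1}$ regular simplices, each with $m+1$ unit vectors. Then $\|X\|^2=1+1/m\le2$, $\mu=1/m$ and $\mu\log p\to\log4$.

With probability at least $1-e^{-m}$, a whole simplex is selected and $G_T$ is singular. Thus $\mu\log p=O(1)$ does not suffice for the asymptotic conclusion of Corollary 1. Theorem 2 still applies when $m$ is large.

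### 4.3 Comparison with the best subset

No selection rule can improve either edge in general. The following argument adapts the sharpness argument attributed to Srivastava in [12].

Fix $\theta$ and $L$ with (7) strict. Let $Y$ consist of $\lfloor p/L\rfloor$ rows of a Haar unitary matrix of order $p$, and let $X$ be its column normalisation. We use two known facts.

- For a fixed $T$ with $|T|\sim\theta p$, the expected spectral distribution of $LY_T^*Y_T$ converges to Wachter's law, whose support is $[\lambda_-,\lambda_+]$ [20; 8, Theorem 1.4].
- A function on the unitary group that is $C$-Lipschitz for the Frobenius norm deviates from its mean by more than $x$ with probability at most $2e^{-cpx^2/C^2}$, where $c>0$ is universal [13].

The second fact shows that all entries of $LY^*Y-I$ are uniformly $o(1)$ with high probability. Hence $\mu\to0$ and $\|G-LY^*Y\|\to0$.

If $\varphi$ is 1-Lipschitz, then $p^{-1}\operatorname{tr}\varphi(Y_T^*Y_T)$ is $2p^{-1/2}$-Lipschitz. A fixed deviation therefore has probability $e^{-\Omega(p^2)}$. Take a union bound over the at most $2^p$ subsets, with $\varphi$ supported near either edge. With high probability, every $G_T$ with $|T|=\lfloor\theta p\rfloor$ has an eigenvalue within $o(1)$ of $\lambda_-$ and another within $o(1)$ of $\lambda_+$.

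## 5 Conclusion and perspectives

For weakly coherent matrices, the map $\Lambda$ bounds the motion of both extreme eigenvalues when many random or greedily chosen columns are appended. For random columns of a tight frame, it describes that motion exactly in the limit. Two questions remain.

- **Finer behaviour of random submatrices.** For equiangular tight frames, Corollary 1 gives an error of order $n^{-1/3}\log^{2/3}p$. The Haar model suggests that the true scale is $n^{-2/3}$.
- **Two-sided restricted invertibility.** The exponent 30 has not been optimised, and it makes Theorem 2 a purely asymptotic guarantee. We do not know whether both edges can be reached without a coherence assumption.

## A Two elementary lemmas

**Lemma A.1.** *Let $H$ be a fixed matrix with $0\preceq H\preceq LI$. Let $0\le\lambda<c$ and $z=\lambda+(c-\lambda)/\theta$. Suppose that two vectors $f,y$, possibly random, satisfy*

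$$\mathbb E\|f\|^2=\mathbb Ey^*f=1,\qquad\mathbb E\,y^*(zI-H)y\le z-\lambda.$$

*Then $\mathbb Ef^*Hf\ge\Lambda(\lambda,c)$.*

*Proof.* We have $\Lambda(\lambda,c)=\lambda(z-L)/(z-\lambda)$, so the claim is trivial if $z\le L$. If $z>L$, convexity gives

$$\frac1{z-x}\le\frac1z+\frac x{z(z-L)}\qquad(0\le x\le L).$$

By the Cauchy–Schwarz inequality,

$$\frac1{z-\lambda}\le\mathbb Ef^*(zI-H)^{-1}f\le\frac1z+\frac{\mathbb Ef^*Hf}{z(z-L)}.$$

Rearranging proves the claim. $\square$

**Lemma A.2.** *Assume (7). Then $0\le\Lambda(a)\le a$ and $b\le\Lambda(b)\le2b$. Moreover, for $\rho\ge0$:*

- *If $\rho\le a$, then $\Lambda(a-\rho,1-\rho)\ge\Lambda(a)-2\rho$. Otherwise $\Lambda(a)-2\rho<0$.*
- *If $\rho\le L-b$, then $\Lambda(b+\rho,1+\rho)\le\Lambda(b)+2\rho$. Otherwise $\Lambda(b)+2\rho>L$.*

*Proof.* By (8), $\theta(L-1)\le(1-\theta)t_*$ and $\theta\le t_*$. Hence $\theta(L-a)\le1-a$ and $\theta(L-b)\le b-1$. This gives the first assertion and the two "otherwise" statements. In the remaining ranges,

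$$\frac d{d\rho}\Lambda(a-\rho,1-\rho)=-1+\theta\,\frac{L-2(a-\rho)}{1-a}\ge-1-\frac\theta{t_*}\ge-2,$$

$$\frac d{d\rho}\Lambda(b+\rho,1+\rho)=1+\theta\,\frac{L-2(b+\rho)}{b-1}\le1+\frac{\theta(L-1)}{t_*}\le2.\qquad\square$$

## B Proof of Theorem 2

Steps 1–3 bound the number of selected columns. Step 4 bounds the spectrum. Each statement about $M$ applies to both signs.

**Step 1: the initial penalty.** Put $\zeta=t/\tau$. Since $t\ge t_*$, (8) and the hypothesis give

$$\max(1,L-1)\le\zeta,\qquad L-1\le t\zeta,\qquad\max(\mu,\chi)\le\nu t.$$

In particular, $\|K\|\le\zeta$. From $G^2\preceq LG$ we get

$$K^2\preceq\pm(L-2)K+(L-1)I.$$

Since $K$ has zero diagonal, its rows have squared norm at most $t\zeta$. Compressing the same inequality to $T_0$ gives

$$BB^*\preceq(K^2)_{T_0}\preceq\zeta\big(tI+|K_{T_0}|\big).$$

The positive semidefinite matrix $E$ therefore satisfies

$$\|E\|\le\zeta\sup_{x\le t}\frac{t+|x|}{(1+\varepsilon)t-x}\le\frac{2\zeta}\varepsilon,\qquad|E_{ik}|\le\frac{\chi^2}{\varepsilon t}\le\frac{\nu^2t}\varepsilon.$$

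Its rows have squared norm $(E^2)_{ii}\le\|E\|E_{ii}\le2\nu^2t\zeta/\varepsilon^2$.

Now $\omega/t=(1-\varepsilon)/\sqrt{t\zeta}$, and $\|E-\operatorname{diag}E\|\le\|E\|$ by positivity. For the initial matrix (9), it follows that

$$r_i\le(1-\varepsilon)^2\left(1+\frac{\sqrt2\,\nu}\varepsilon\right)^2\le1-\varepsilon,$$

$$|d_i|\le\nu\omega,\qquad|A_{ik}|\le2\nu\omega,\qquad\|A\|\le\frac\omega\tau\left(1+\frac2\varepsilon\right)\le\frac3{\varepsilon\omega}.$$

Thus $R\le\nu^2p_0$, $Q\le4\nu^2\omega^2p_0$ and $W\le\|A\|^2p_0$. Consequently $V\le10\nu p_0/\varepsilon^2$. Since $\kappa_{p_0}\le(2/\varepsilon)^{24}$,

$$\Psi(M)\le11\nu p_0\,\varepsilon^{-4}(2/\varepsilon)^{24}\le\varepsilon p_0/2.$$

The initial score is therefore at least $(1-\varepsilon)p_0$.

**Step 2: a deletion does not decrease the score.** Inside the loop, $\kappa_m\ge\kappa_{m-1}\ge1$. Deleting an index does not increase $R$ or $Q$. It does not increase $W$ either, since compression contracts Schatten norms.

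Suppose that $i$ is not regular for $M$. Then either its term in $R$ exceeds $\varepsilon^2$, or its deletion decreases $V$ by more than $1/\nu$. In both cases $\Psi(M)$ decreases by at least 1. This compensates for the decrease of $|U|$.

**Step 3: some move does not decrease the score.** Suppose that all indices are regular. Choose $j$ uniformly in $U$. Independently, let $\xi=1/\omega$ with probability $\vartheta$, and $\xi=-\omega$ otherwise. Since $\omega\le1$,

$$\mathbb E\xi=0,\qquad\mathbb E\xi^2=1,\qquad|\mathbb E\xi^3|\le\omega^{-1},\qquad\mathbb E\xi^4\le\omega^{-2}.$$

The quantity $|T_1|/\vartheta+|U|$ is unchanged in expectation. It suffices to show that $\mathbb E\Psi(M')\le\Psi(M)$.

Primes denote values after the move. We extend $y$ by $y_j=0$, so that $y=Ae_j$.

*The term $R$.* For $i\ne j$, we have $d_i'=d_i+\xi|A_{ij}|^2$. Hence $\mathbb E_\xi d_i'^2=d_i^2+|A_{ij}|^4$. Also,

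$$\Delta_i:=r_i'-r_i=2\xi\operatorname{Re}\left(\overline{A_{ij}}\,(A^2)_{ij}\right)+|A_{ij}|^2(c_i\xi^2-1),$$

where $c_i=r_j-|A_{ij}|^2\in[0,1]$. In particular, $\mathbb E_\xi\Delta_i\le0$. Since $|(A^2)_{ij}|\le\sqrt{r_ir_j}\le1$,

$$\begin{aligned}
\mathbb E_\xi\Delta_i^2&\le8|A_{ij}|^2|(A^2)_{ij}|+\frac{4|A_{ij}|^4}{\omega^2}\\
&\le\frac{4|A_{ij}|^4}{\nu\omega^2}+4\nu\omega^2|(A^2)_{ij}|^2+\frac{4|A_{ij}|^4}{\omega^2}.
\end{aligned}$$

Apply $(x+\Delta)_+^2\le x_+^2+2x_+\Delta+\Delta^2$, sum over $i$ and average over $j$. As $5\nu\le1$, this gives

$$\mathbb ER'\le R+\frac1m\left(\frac{4Q}{\nu\omega^2}+4\nu\omega^2W+\frac{5Q}{\omega^2}\right)\le R+\frac{5V}m.\tag{10}$$

*The term $V$.* For any Hermitian matrices $A,Y$,

$$\mathbb E_\xi\operatorname{tr}(A+\xi Y)^4\le\operatorname{tr}A^4+8\|AY\|_F^2+3\omega^{-2}\operatorname{tr}Y^4.\tag{11}$$

Indeed, the linear term has mean zero and the quadratic term contributes at most $6\|AY\|_F^2$. The cubic term contributes at most

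$$4\omega^{-1}\|AY\|_F\|Y^2\|_F\le2\|AY\|_F^2+2\omega^{-2}\operatorname{tr}Y^4.$$

For antidiagonal $2\times2$ matrices, (11) becomes the scalar inequality

$$\mathbb E_\xi|x+\xi x'|^4\le|x|^4+8|x|^2|x'|^2+3\omega^{-2}|x'|^4.$$

Apply it to each entry. Since $\sum_{i,k}|A_{ik}|^2|y_i|^2|y_k|^2\le\sum_ir_i|y_i|^4\le q_j$ and $q_j\le\omega^2$,

$$\mathbb E_\xi Q'\le Q+8q_j+3\omega^{-2}q_j^2\le Q+11q_j.$$

Next, let $Y$ be the off-diagonal part of $yy^*$. Then $\operatorname{tr}Y^4\le\|Y\|_F^4\le1$, and

$$\|AY\|_F\le\|Ay\|\,\|y\|+\Big(\sum_ir_i|y_i|^4\Big)^{1/2}\le\sqrt{(A^4)_{jj}}+1.$$

The matrix $A'$ is a compression of $A+\xi Y$, so (11) gives

$$\mathbb E_\xi W'\le W+16(A^4)_{jj}+19\omega^{-2}.$$

Averaging over $j$ and using $m\le p_0$, we obtain

$$\mathbb EV'\le(1+19/m)V.\tag{12}$$

Finally, $\kappa_{m-1}\ge1$ and $\kappa_m\ge(1+24/m)\kappa_{m-1}$. Inequalities (10) and (12) thus imply $\mathbb E\Psi(M')\le\Psi(M)$.

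The score therefore never decreases. At termination, $|U|<\varepsilon p_0$ and the penalties are non-negative. Since $\vartheta\ge(1-\varepsilon)^2\theta$,

$$|T_1|\ge(1-2\varepsilon)\vartheta p_0\ge(1-4\varepsilon)\theta p_0.$$

**Step 4: the spectrum.** Let $T_1$ be the final output. We prove the following by backward induction on the state $(U,M)$. For every $x$ supported on $T_1\cap U$, there is $w$ supported on $U\setminus T_1$ such that $v=x+w$ satisfies

$$v^*Mv\le\omega\|x\|^2-\omega^{-1}\|w\|^2+\varepsilon\omega\|v\|^2.\tag{13}$$

At termination, $x=0$ and we take $w=0$. Across a deletion, extend $v$ by zero. Across a move $(j,\xi)$, write $v=(v_j,v')$, where $v'$ is given by the induction hypothesis. Completing the square gives

$$v^*Mv=v'^*M'v'+\left(d_j+\frac1\xi\right)|v_j|^2-\xi\left|y^*v'-\frac{v_j}\xi\right|^2.$$

If $j$ is accepted, then $v_j=x_j$, $1/\xi=\omega$, and the last term is non-positive. If $j$ is rejected, then $1/\xi=-1/\omega$, and we choose $v_j=\xi y^*v'$ to cancel the last term. Since $d_j\le\varepsilon\omega$, this proves (13).

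Now let $f=h+x$ be a unit vector, with $h$ supported on $T_0$ and $x$ on $T_1$. Take $v=x+w$ from (13) for the initial matrix, and put $g=h+v$. Then $g^*f=1$ and $\|g\|^2=1+\|w\|^2$. Completing the square in $h$, and then using (13) and $\omega^2\le\tau$, gives

$$g^*Kg\le(1+\varepsilon)t\|h\|^2+v^*(K_{U_0}+E)v\le t-\frac t\tau\|w\|^2+\varepsilon t\|g\|^2.$$

Equivalently,

$$g^*\big(K+(t/\tau-\varepsilon t)I\big)g\le t/\theta.$$

This is the hypothesis of Lemma A.1, with $g$ in place of $y$, for the following choices:

- For the sign $-$, take $H=G$, $\lambda=a-\varepsilon t$ and $c=1-\varepsilon t$.
- For the sign $+$, take $H=LI-G$, $\lambda=L-b-\varepsilon t$ and $c=L-1-\varepsilon t$.

If $\lambda\ge0$, Lemma A.1, (3) and Lemma A.2 give the claimed bound on $f^*Gf$. If $\lambda<0$, that bound is trivial by Lemma A.2. $\square$

## C Proof of Corollary 2

For each matrix of the sequence, we apply the results of Section 2 with $p/n$ in place of $L$. All the formulas involved are continuous in this parameter.

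**No eigenvalue lies beyond the stated limits.** In part 2, this follows from Corollary 1 with $\Gamma=2\log p$ and $\eta$ arbitrarily small.

In part 1, fix $\eta$ and let $k=1+\lceil\log p/\sqrt\eta\rceil$, so that $k\mu\to0$. Apply Theorem 1 as follows.

- If $\theta<1/L$, take $\alpha=1-t_*$, $\alpha'=1-k\mu$, $\ell=\Lambda(\alpha,\alpha')$ and $u=L$. Then $\ell\to\lambda_-$.
- If $\theta<1-1/L$, take $\beta=1+t_*$, $\beta'=1+k\mu$, $u=\Lambda(\beta,\beta')$ and $\ell=0$. Then $u\to\lambda_+$.

The case $\theta>1/L$ is treated at the end.

**A limiting spectral measure.** Suppose that $T_0$ is non-empty and $\mu,\chi\to0$. Let $h$ be a unit eigenvector of $G_{T_0}$, extended by zero, whose eigenvalue tends to $\lambda$. We compute the limit of the spectral measure of $G_T$ at $h$.

The random vectors $\xi_Se_j$ form an orthonormal basis of $L^2(\mathbb C^p)$. Let $\Pi$ be the projection onto the span of those with $j\notin T_0\cup S$. Let $\Xi$ multiply coordinate $j\in U_0$ by $\xi_j$. On the range of $\Pi$, it is the isometry $\xi_Se_j\mapsto\xi_{S\cup\{j\}}e_j$. Define

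$$g_0=h,\qquad f_{m+1}=\Pi Gg_m,\qquad g_{m+1}=\Xi f_{m+1}.$$

For fixed $m$, these vectors are bounded in $L^2$. Below, $o(1)$ refers to that norm.

For $m\ge1$, the coefficient $\hat g_m(S)$ is supported on $S$ and vanishes unless $|S|=m$. The corresponding coefficient of $(I-\Pi)Gg_m$ is $G_{T_0\cup S}\,\hat g_m(S)$. It differs from $\hat g_m(S)$ by at most $(m\mu+\sqrt m\,\chi)\|\hat g_m(S)\|$. With $c_0=\lambda$ and $c_m=1$ for $m\ge1$, we obtain

$$Gg_m=c_mg_m+f_{m+1}+o(1).$$

Multiplying by $G$ and using $G^2=(p/n)G$ gives

$$Gf_{m+1}=(L-c_m)(c_mg_m+f_{m+1})+o(1).$$

Put $\sigma=\sqrt{\theta(1-\theta)}$ and $F_0=h$. For $m\ge1$, put $F_m=Df_m=\theta f_m+\sigma g_m$, and note that $Dg_m=\tau^{-1/2}F_m$. The two relations above become, up to $o(1)$,

$$\begin{aligned}
DGF_0&=\lambda F_0+F_1,\\
DGF_1&=\theta\lambda(L-\lambda)F_0+\big(1-\theta+\theta(L-\lambda)\big)F_1+\sigma F_2,\\
DGF_m&=\sigma(L-1)F_{m-1}+\big(1+\theta(L-2)\big)F_m+\sigma F_{m+1}\qquad(m\ge2).
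\end{aligned}$$

Let $J$ be the symmetric tridiagonal matrix on $\ell^2(\{0,1,\dots\})$ with the same diagonal coefficients, and with

$$J_{01}=\sqrt{\theta\lambda(L-\lambda)},\qquad J_{m,m+1}=\sigma\sqrt{L-1}=(1-\theta)t_*\quad(m\ge1).$$

The products of opposite off-diagonal coefficients are the same in $J$ and in the recursion. Moreover, $h^*F_m=0$ for $m\ge1$, since $F_m$ vanishes on $T_0$. Hence $h^*G_T^rh\to(J^r)_{00}$ in probability for every fixed $r$. The supports are uniformly bounded, so the spectral measure of $G_T$ at $h$ converges weakly in probability to that of $J$ at $e_0$.

This limit has two properties.

- **Bulk.** If $0<\lambda<L$, then $e_0$ is cyclic, so the support is the spectrum of $J$. It contains $[\lambda_-,\lambda_+]$, because $J$ is a finite-rank perturbation of the constant Jacobi matrix with that spectrum.
- **Outlier.** Let $t=\lambda-1$ satisfy $|t|>t_*$. The vector with $x_0=1$ and $x_m=(J_{01}/t)(t_*/t)^{m-1}$ for $m\ge1$ is square summable. By (4), it satisfies $Jx=\Lambda(\lambda)x$. The limit therefore has an atom at $\Lambda(\lambda)$.

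**The limits are attained.** For part 1, apply the bulk property with the fixed block $\{1\}$, $h=e_1$ and $\lambda=1$. With high probability, $G_{T\cup\{1\}}$ has at least two eigenvalues in any fixed neighbourhood of each edge. By interlacing,

$$\lambda_{\min}(G_T)\le\lambda_-+o(1),\qquad\lambda_{\max}(G_T)\ge\lambda_+-o(1)\tag{14}$$

in probability.

For part 2, (14) still holds by interlacing, since $T$ can be coupled to contain a Bernoulli subset of all $p$ indices. Pass to a subsequence along which the extreme eigenvalues of $G_{T_0}$ converge. If a limit lies outside $[1-t_*,1+t_*]$, apply the outlier property to the corresponding eigenvector. Otherwise use (14).

It remains to treat $\theta>1/L$ in part 1. We have

$$X_TX_T^*=(p/n)I-X_{T^c}X_{T^c}^*,$$

and $T^c$ has density $1-\theta<1-1/L$. By the result for the largest eigenvalue,

$$\lambda_{\min}(X_TX_T^*)\to L-\left(\sqrt\theta+\sqrt{(1-\theta)(L-1)}\right)^2=\lambda_->0.$$

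The matrices $X_TX_T^*$ and $G_T$ have the same non-zero eigenvalues, which completes the proof. $\square$
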